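# Exact Steering of Linear Time-Varying Systems to Broad Gaussian Mixtures Under Noise Memory and Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a controllable discrete-time linear time-varying system under non-Gaussian noise can be steered exactly, in distribution, to every Gaussian mixture with sufficiently large component covariances. Policies may be nonlinear and randomized, with any preview length. The disturbances may have any joint law whose density relative to the product of its marginals is bounded above and away from zero. We prove a necessary and sufficient condition, a Hautus-type test on the conditional Laplace transforms of the noise. Independent noise whose uncancellable part is non-Gaussian always fails the test, but noise with arbitrarily weak memory can pass it. For mixture noise with a common component covariance and a full-rank label prediction matrix, we give an explicit controller that never observes the labels. For time-invariant systems with common-covariance mixture noise on every state, generic component means, nondegenerate Markov labels of order $r\ge1$ and a long enough horizon, the test with $h$ steps of preview reduces to $\operatorname{rank}[B,AB,\dots,A^{h+r-1}B]\ge n-1$. A planar double integrator illustrates the results.

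## I. Introduction

This paper asks when a linear system driven by non-Gaussian noise can be steered exactly to a Gaussian mixture model (GMM). The controller may see each disturbance some steps before it acts, which is called preview. Sivaramakrishnan, Pilipovsky and Phillips [1] recently treated GMM noise with one step of preview. When the noise labels are known, their policy matches the mean and covariance of each terminal component, but in general not its shape.

In their model this is unavoidable. The part of the last disturbance that the input cannot cancel is an independent summand of a projection of the terminal state. By Cramér's theorem [2], independent summands of a Gaussian are Gaussian. This argument needs independence in time, which wind and road disturbances rarely have. We show that arbitrarily weak dependence can reverse the conclusion.

Discrete-time covariance steering has an exact convex formulation [3], and the reachable covariances are characterized in [4]. GMM endpoints can be matched exactly without noise [5] or with Gaussian noise [6]. Non-Gaussian steering methods match the density approximately [7] or match finitely many moments [1], [8]. Work on Markov jump systems [9] allows correlated modes, but steers two moments. None of these decides whether the full target law can be attained under correlated non-Gaussian noise.

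*The main contribution is a necessary and sufficient condition for exact steering to all sufficiently broad GMMs, valid for any preview length and any noise of bounded dependence (Theorem 2).* For common-covariance GMM noise satisfying a rank condition, Theorem 1 gives an explicit controller and covariance threshold. Theorem 3 turns the condition into a Kalman rank test for time-invariant systems with generic Markov noise of this type on every state. In that test, one more step of memory is worth exactly one more step of preview.

Conditions on common complex zeros are classical for Bézout equations [10], multichannel deconvolution [11] and controllability of delay systems [12]. There the solution may be signed. Here it must be a probability law and must be causal, and these two constraints are the main difficulty. The proofs use the nested subspaces of [1], [4], Skoda's division theorem [13], a correction of Youla type [14], and a density of saddlepoint form [15].

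## II. Preliminaries and Problem Formulation

### A. Notation

We write $[M]=\{1,\dots,M\}$ and $\mathbf w_{<t}=(\mathbf w_0,\dots,\mathbf w_{t-1})$. Complex vectors are always split as $z=b+ia$ and $\zeta=\beta+i\alpha$. The product $z\cdot y$ is bilinear, $z^2=z\cdot z$, and $V^{\mathbb C}=V+iV$.

Measures are identified with their densities. A measure $\rho$ has transform $\hat\rho(z)=\int e^{z\cdot y}\rho(dy)$ and marginal $\Pi\rho$ under a projection $\Pi$. We set $\gamma_s=\mathcal N(0,sI)$. Positive constants $c,C$ may change between lines, but never depend on $z$, $\zeta$ or the noise realization. The relation $f\asymp g$ means $cg\le f\le Cg$.

**Definition 1 (GMM process).** A GMM process has labels $J_t\in[M_t]$, and every label sequence has positive probability. Given the labels, the $\mathbf w_t$ are independent with laws $\mathcal N(\mu_{t,J_t},\Sigma_{t,J_t})$, where $\Sigma_{t,l}\succ0$. The process is *tied* if, at each $t$, the components have a common covariance and distinct means.

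### B. Problem Statement

Consider
$$\mathbf x_{k+1}=A_k\mathbf x_k+B_k\mathbf u_k+G_k\mathbf w_k,\qquad \mathbf x_k\in\mathbb R^n,\quad 0\le k<T.\tag{1}$$
Let $\Phi_k=A_{T-1}\cdots A_k$, with $\Phi_T=I$. The inputs from time $k$ onward reach $\mathcal R_k=\sum_{t=k}^{T-1}\operatorname{range}(\Phi_{t+1}B_t)$, and $\mathcal R_T=\{0\}$.

**Assumption 1 (preview).** For a fixed $h\ge0$, the input $\mathbf u_k$ is any measurable function of $\mathbf x_0$, a random seed, and the $\mathbf w_t$ with $t<k+h$. The initial state, the seed and the noise sequence are mutually independent.

**Assumption 2 (bounded dependence).** Let $P_t$ be the law of $\mathbf w_t$. The noise sequence has a density with respect to $\bigotimes_tP_t$ that takes values in $[1/C_0,C_0]$.

**Assumption 3 (controllability).** $\mathcal R_0=\mathbb R^n$.

Every GMM process satisfies Assumption 2. The model of [1] has $h=1$ and independent labels. Labels are hidden unless we say they are revealed, which means that $J_t$ is appended to $\mathbf w_t$ as a coordinate that $G_t$ ignores.

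A law is *reachable* if it is the law of $\mathbf x_T$ under some policy. The system is *exactly steerable* if there is a matrix $\Sigma_*$ such that every GMM with all component covariances $\succeq\Sigma_*$ is reachable.

**Problem 1.** Under Assumptions 1–3, decide whether (1) is exactly steerable.

## III. Control Law Exploiting Noise Memory

### A. Reduction to Causal Kernels

The inputs that know $\mathbf w_t$ cannot act on the subspace $V_t=\mathcal R_{\max(t-h+1,0)}^\perp$. These subspaces increase with $t$. With $\Pi_t$ the orthogonal projection onto $V_t$, the uncancellable noise is
$$\xi_t=\Pi_t\Phi_{t+1}G_t\mathbf w_t,\qquad \xi_{\ge j}=\sum_{t=j}^{T-1}\xi_t,\qquad \xi=\xi_{\ge0}.\tag{2}$$

A *kernel* $K$ is a finite, possibly signed, measure on $\mathbb R^n$ that depends measurably on the noise sequence. It is *causal* if $\Pi_tK$ depends only on $\mathbf w_{<t}$, for every $t$. Its *output* is $\mathcal OK=\mathbb E[K*\delta_\xi]$. Sums and convolutions of causal kernels are causal, and a causal kernel has deterministic mass. For a deterministic measure $e$ we have $\mathcal O(K*e)=\mathcal OK*e$.

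**Proposition 1.** *Under Assumptions 1 and 3, the attainable terminal states are exactly*
$$\mathbf x_T=\mathbf y+\xi,\tag{3}$$
*where $\mathbf y$ is a function of $\mathbf x_0$, the seed and the noise, and each $\Pi_t\mathbf y$ depends on the noise only through $\mathbf w_{<t}$. If $K$ is a causal probability kernel and $\eta$ is a law, then every law with the same $V_{T-1}$-marginal as $\mathcal OK*\eta$ is reachable.*

*Proof.* Iterating (1) gives (3) with
$$\mathbf y=\Phi_0\mathbf x_0+\sum_t(I-\Pi_t)\Phi_{t+1}G_t\mathbf w_t+\mathbf y',\qquad \mathbf y'=\sum_k\Phi_{k+1}B_k\mathbf u_k.$$
Every term has the stated dependence, since $\Pi_t(I-\Pi_{t'})=0$ for $t'\ge t$ and $\Pi_t\Phi_{k+1}B_k=0$ for $k>t-h$.

Conversely, given $\mathbf y$, solve the first equation for $\mathbf y'$ and split it along the orthogonal subspaces $\mathcal R_k\cap\mathcal R_{k+1}^\perp$. The $k$th piece is known at time $k$, because either $\mathcal R_{k+1}^\perp=V_{k+h}$ or all the noise has been seen. It lies in $\mathcal R_k$, so the inputs from time $k$ onward can produce it.

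Given $K$, draw $\Pi_0\mathbf y,\dots,\Pi_{T-1}\mathbf y$ in turn from the conditional laws of $\Pi_0K,\dots,\Pi_{T-1}K$. Add an independent sample of $\Pi_{T-1}\eta$. The rest of $\mathbf y$ may depend on all the noise, so it can be drawn from the target's conditional law given $\Pi_{T-1}\mathbf x_T$. ∎

Hence the system is exactly steerable if and only if one Gaussian law is reachable.

### B. Control Law Synthesis

We start with an approximate deconvolution whose relative error is uniform, even in the tails.

**Lemma 1.** *Let $\eta$ be a law on $\mathbb R^n$ such that $\psi=\log\hat\eta$ is finite and $\operatorname{tr}\nabla^2\psi\le\tau<\lambda$ on $\mathbb R^n$. Define*
$$\rho=(2\pi\lambda)^{-n/2}e^{-U},\qquad U(y)=\max_b\big[b\cdot y-\tfrac\lambda2|b|^2+\psi(b)\big].\tag{4}$$
*Then*
$$\Big(1-\frac{\tau}{2(\lambda-\tau)}\Big)\gamma_\lambda\le\rho*\eta\le\gamma_\lambda.\tag{5}$$

*Proof.* By convex duality, $0\preceq\nabla^2U\preceq(\lambda-\tau)^{-1}I$ and $\nabla U(\lambda b-\nabla\psi(b))=b$. Expanding $U$ at this point gives
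$$U(\lambda b-v)=\tfrac\lambda2|b|^2+\psi(b)-b\cdot v+\varepsilon(v),\qquad0\le\varepsilon(v)\le\frac{|v-\nabla\psi(b)|^2}{2(\lambda-\tau)}.$$
So the ratio $(\rho*\eta)/\gamma_\lambda$ at $\lambda b$ is the mean of $e^{-\varepsilon}$ under the tilted law $e^{b\cdot v-\psi(b)}\eta(dv)$. That law has mean $\nabla\psi(b)$ and covariance $\nabla^2\psi(b)$. Now use $1-\varepsilon\le e^{-\varepsilon}\le1$. ∎

Memory removes the remaining error. Let the noise be a tied GMM process. Let $k_0$ be the number of times $t$ with $V_t=\{0\}$, and set $L=(J_{k_0},\dots,J_{T-1})$. Given $L=\ell$, the vector $\xi$ is independent of $\mathbf w_{<k_0}$ and has a law $\mathcal N(c_\ell,S)$. Let all the $c_\ell$ lie in a ball of radius $R>0$.

The *prediction matrix* has entries $\mathbb P(J_{<k_0}=\sigma\mid L=\ell)$, with one column for each $\ell$. Suppose it has full column rank. Distinct Gaussian densities are linearly independent [16], so the densities of $\mathbf w_{<k_0}$ given $L=\ell$ are too. Hence there are bounded functions $\phi_\ell(\mathbf w_{<k_0})$, for example the $L^2$ dual basis in their span, with
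$$\mathbb E[\phi_\ell\mid L=\ell']=\mathbf 1\{\ell=\ell'\},\qquad\kappa:=\sup\sum_\ell|\phi_\ell|\in[1,\infty).\tag{6}$$

Work in $V_{T-1}$. Apply Lemma 1 to the law $\eta$ of $c_L$, with $\tau=R^2$ and $\lambda=3R^2$, and normalize $\rho$ to mass one. Put $e=\gamma_\lambda-\rho*\eta$ and $N=1+\lceil\log_3\kappa\rceil$. The controller draws $\mathbf y$ from
$$K=\rho*\sum_{i=0}^{N-1}e^{*i}*\gamma_{(N-i)\lambda}+H*e^{*N},\qquad H(y)=\rho(y)\sum_\ell\phi_\ell\,\frac{\gamma_\lambda(y+c_\ell)}{(\rho*\eta)(y+c_\ell)}.\tag{7}$$

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let the noise be a tied GMM process whose prediction matrix has full column rank. Then (7) is a causal probability kernel. A GMM is reachable whenever each component covariance $\Sigma^f$ satisfies*
$$\Pi_{T-1}\Sigma^f\Pi_{T-1}\succeq S+3R^2\big(2+\lceil\log_3\kappa\rceil\big)\Pi_{T-1}.\tag{8}$$

*Proof.* After normalization, (5) gives $\frac34\gamma_\lambda\le\rho*\eta\le\frac43\gamma_\lambda$. So $e$ has mass zero, $|e|\le\gamma_\lambda/3$ and $|H|\le\frac43\kappa\rho$.

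The first term of $K$ is therefore at least $\frac12\rho*\gamma_{N\lambda}$. The second has modulus at most $\frac43\kappa3^{-N}\rho*\gamma_{N\lambda}\le\frac49\rho*\gamma_{N\lambda}$. Thus $K$ is positive with mass one. It depends only on $\mathbf w_{<k_0}$, so it is causal.

By (6), $\mathbb E[H(x-c_L)]=\gamma_\lambda(x)$. Since $\rho*\eta=\gamma_\lambda-e$, the sum in (7) telescopes:
$$\mathbb E[K*\delta_{c_L}]=\big(\gamma_{(N+1)\lambda}-\gamma_\lambda*e^{*N}\big)+\gamma_\lambda*e^{*N}=\gamma_{(N+1)\lambda}.$$
So $\mathcal OK$ is Gaussian, with covariance equal to the right side of (8). Proposition 1 completes the proof. ∎

The controller uses the labels only through the unbiased statistics (6), so it has no mislabeling error. The kernel (7) also does not depend on the boundary distributions. By linearity, it can be superposed on a noise-free GMM steering policy such as that of [5].

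## IV. Terminal Distribution Reachability Under Noise Memory and Preview

We now allow any noise satisfying Assumption 2. Let $\psi_t(b)=\log\mathbb Ee^{b\cdot\xi_t}$, let $P_t^b=e^{b\cdot\xi_t-\psi_t(b)}P_t$ be the tilted marginal, and let $d_t(b)=\operatorname{dist}(b,V_t)$. The normalized conditional transform of the unseen noise is
$$\chi_j(z)=\frac{\mathbb E[e^{z\cdot\xi_{\ge j}}\mid\mathbf w_{<j}]}{\mathbb E[e^{b\cdot\xi_{\ge j}}\mid\mathbf w_{<j}]},\qquad|\chi_j(z)|\le1.\tag{9}$$

**Theorem 2.** *Under Assumptions 1–3, the system is exactly steerable if and only if both of the following hold.*

**(C1)** *There is a $\tau>0$ such that every $\psi_t$ is finite and $\operatorname{tr}\nabla^2\psi_t\le\tau$ on $\mathbb R^n$.*

**(C2)** *There is a $C$ such that, for every $j<T$ and $z=b+ia\in V_j^{\mathbb C}$, there are weights $\theta_t(w_0,\dots,w_t)$, $t<j$, with*
$$0\le\theta_t\le e^{Cd_t(b)^2},\qquad\int\theta_t\,P_t^b(dw_t)\le1,\tag{10}$$
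$$\int|\chi_j(z)|\prod_{t<j}\theta_t\,P_t^b(dw_t)\ge e^{-C(1+|a|^2)}.\tag{11}$$

Condition (C1) holds for bounded noise and for tied GMM processes. Condition (C2) says, quantitatively, that the conditional transforms have no common complex zero. The weights describe which histories the controller can still exploit when $\mathbf x_T$ lies far out in direction $b$.

For a GMM process, write $\chi_j(z;\ell)$ for (9) conditioned on $J_{<j}=\ell$. With revealed labels, (C2) is equivalent to the existence of a $C$ such that, for all $j$ and $z\in V_j^{\mathbb C}$,
$$\max_\ell\ |\chi_j(z;\ell)|\prod_{t<j}\min\big\{1,\,e^{Cd_t(b)^2}P_t^b(J_t=\ell_t)\big\}\ge e^{-C(1+|a|^2)}.\tag{12}$$
Indeed, the product is the largest mass that weights satisfying (10) can give to $\ell$. It is attained by taking each $\theta_t$ proportional to $\mathbf 1\{J_t=\ell_t\}$.

### A. Necessity

Suppose $\mathbf x_T$ has a law $p^f$ with finite transform. Let $Q^b$ be the underlying probability measure tilted by $e^{b\cdot\mathbf x_T}$. For $z\in V_j^{\mathbb C}$, use (3) and condition on $\mathbf x_0$, the seed and $\mathbf w_{<j}$. This gives
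$$|\hat p^f(z)|/\hat p^f(b)\le\mathbb E_{Q^b}|\chi_j(z)|.\tag{13}$$
Now let $p^f=\mathcal N(0,\Sigma)$, so that the left side is $e^{-a^\top\Sigma a/2}$.

*Proof of (C1).* Run the same policy under the product law $\bigotimes_tP_t$. Then $\Pi_t\mathbf x_T$ is $\xi_t$ plus an independent vector. By Assumption 2, on $V_t$ the sum of $\psi_t$ and a convex function is within $\log C_0$ of $b^\top\Sigma b/2$. So $\psi_t$ is finite, and for $b,v\in V_t$,
$$\psi_t(b+v)+\psi_t(b-v)-2\psi_t(b)\le v^\top\Sigma v+4\log C_0.$$
The left side equals $\log\mathbb E\cosh(v\cdot(\xi_t-\xi_t'))$ for independent copies drawn under $P_t^b$. It is therefore at least $\log(1+v^\top\nabla^2\psi_t(b)v)$. Since $\psi_t(b)$ depends only on $\Pi_tb$, (C1) follows. ∎

*Proof of (C2).* Fix $t<j$ and put $b'=\Pi_tb$. By (3) and Assumption 2, the law of $\mathbf w_t$ given $\mathbf w_{<t}$ under $Q^{b'}$ is at most $C_0^2P_t^b$.

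Let $Z_k$ be the density of the law of $\mathbf w_{<k}$ under $Q^b$ with respect to its law under $Q^{b'}$. Then $\mathbb E_{Q^b}Z_t^{-1}=1$. By Jensen's inequality and the Gaussian law of $\mathbf x_T$,
$$\mathbb E_{Q^b}Z_{t+1}\le\mathbb E_{Q^{b'}}(dQ^b/dQ^{b'})^2\le e^{\|\Sigma\|d_t(b)^2}.$$
Under $Q^b$, the law of $\mathbf w_t$ given $\mathbf w_{<t}$ has a density $\vartheta_t\le C_0^2Z_{t+1}/Z_t$ with respect to $P_t^b$. By Markov's inequality, the event
$$E_t=\{\vartheta_t\le C_0^2u^2e^{\|\Sigma\|d_t(b)^2}\}$$
has $Q^b$-probability at least $1-2/u$.

Take $u=4Te^{a^\top\Sigma a/2}$ and $\theta_t=(C_0u)^{-2}\vartheta_t\mathbf 1_{E_t}$. These weights satisfy (10). By (13), the integral in (11) is at least $\frac12(C_0u)^{-2T}e^{-a^\top\Sigma a/2}$. ∎

### B. Sufficiency

We need two analytic lemmas. The first turns a bound on a transform into a bound on a density.

**Lemma 2.** *Let $N$ be a nonnegative multiple of $\mathcal N(y_0,sI)$ on $\mathbb R^d$. If $F$ is entire and $|F(z)|\le\hat N(b)e^{-s|a|^2/4}$, then $F$ is the transform of a complex density $f$ with $|f|\le2^{d/2}N$.*

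*Proof.* By Cauchy's theorem, $f(y)=(2\pi)^{-d}\int F(z)e^{-z\cdot y}\,da$ does not depend on $b$. The choice $b=(y-y_0)/s$ gives the bound, and Fourier inversion gives $\hat f=F$. ∎

The second is a localized Bézout identity of the type in [10]. It uses the following case of Skoda's theorem [13, Théorème 1]. Let $\varphi$ be plurisubharmonic on a ball in $\mathbb C^d$. Let $f$ be holomorphic there, and let $F$ be a finite vector of more than $d$ holomorphic functions. If $I=\int|f|^2|F|^{-4d-2}e^{-\varphi}<\infty$, then $f=W\cdot F$ for a holomorphic vector $W$ with $\int|W|^2|F|^{-4d}e^{-\varphi}\le2I$.

**Lemma 3.** *For each $\zeta=\beta+i\alpha\in\mathbb C^d$, let $f_\zeta$ be entire with*
$$|f_\zeta(z)|\le Ce^{C|b-\beta|^2},\qquad|f_\zeta(\zeta)|\ge e^{-C(1+|\alpha|^2)}.\tag{14}$$
*For every $D>0$ there are a countable set of points $\zeta$, weights $\omega_\zeta>0$, entire functions $q_\zeta$ and a constant $C_1$ such that*
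$$\sum_\zeta q_\zeta f_\zeta=1,\qquad|q_\zeta(z)|\le\omega_\zeta e^{-D|b-\beta|^2+C_1|a|^2},\qquad\sup_b\sum_\zeta\omega_\zeta e^{-|b-\beta|^2}<\infty.\tag{15}$$

*Proof.* The case $d=0$ is trivial, and we may assume $D\ge C+1$. By Cauchy's estimate, $|\nabla f_\zeta|\le C$ within distance one of $\zeta$. So $|f_\zeta|$ stays above half its lower bound in (14) on a ball of radius $e^{-C(1+|\alpha|^2)}$ about $\zeta$.

Choose centers whose balls cover $\mathbb C^d$, with at most $e^{C(1+|\alpha|^2)}$ centers in the unit cube about any point $\beta+i\alpha$. For large $C_2$, the weights $\omega_\zeta=e^{-C_2|\alpha|^2}$ have the required summability. The functions $F_\zeta=\omega_\zeta e^{-D(z-\beta)^2}f_\zeta$ satisfy
$$e^{-C(1+|a|^2)}\le\|F(z)\|_{\ell^2}\le\|F(z)\|_{\ell^1}\le e^{C(1+|a|^2)}.\tag{16}$$

For $k\in\mathbb Z^d$, let $\upsilon_k(z)=\pi^{-d/2}\int_{k+[0,1]^d}e^{-(z-v)^2}dv$. Then $\sum_k\upsilon_k=1$ and $|\upsilon_k(z)|\le Ce^{|a|^2-|b-k|^2/2}$. The weight $\varphi=C_3|a|^2-|b-k|^2/2$ is plurisubharmonic for $C_3\ge1/2$.

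On a large ball, apply Skoda's theorem to $\upsilon_k$ and a finite subfamily of $F$ that satisfies (16) there. For large $C_3$, the integral $I$ is bounded independently of $k$ and of the ball. The mean value inequality on unit balls then gives
$$\|W^k(z)\|_{\ell^2}\le Ce^{C|a|^2-|b-k|^2/8}$$
at distance at least one from the boundary.

Let the ball grow. Montel's theorem and the $\ell^1$ bound in (16) give an entire $W^k$ with the same bound and $W^k\cdot F=\upsilon_k$. Finally, set $q_\zeta=\omega_\zeta e^{-D(z-\beta)^2}\sum_kW^k_\zeta$ and multiply the weights by a constant. ∎

*Proof of sufficiency in Theorem 2.* Steps 1–3 construct a number $s>0$, a positive causal kernel $K$, and signed kernels $H_j$ depending only on $\mathbf w_{<j}$, such that
$$\mathcal OK\asymp\gamma_s,\qquad|H_j|\le CK,\qquad\Pi_j\mathcal OH_j=\Pi_j\gamma_s\quad(0\le j<T).\tag{18}$$
Step 4 combines them into an exact policy.

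*Step 1: a Bézout identity on each $V_j$.* Fix $j$ and $\zeta\in V_j^{\mathbb C}$, and take the weights of (C2) at $\zeta$. Write $d_t=d_t(\beta)$ and $v_t=\xi_t-\nabla\psi_t(\beta)$. By (C1) and Chernoff's bound, $P_t^\beta(|v_t|^2>u)\le2ne^{-u/(2n\tau)}$.

Set $\theta_t$ to zero where $|v_t|^2>C'(1+|\alpha|^2+d_t^2)$. For large $C'$, this removes at most half of the lower bound in (11). After also multiplying $\theta_t$ by $e^{-C'(1+|\alpha|^2)}$ and enlarging $C$, we have (10), (11) and
$$\theta_t\le e^{Cd_t^2-|v_t|^2}.\tag{17}$$

Let $\varsigma(\mathbf w_{<j})$ have modulus one and satisfy $\varsigma\chi_j(\zeta)=|\chi_j(\zeta)|$. Define
$$p_t(z)=e^{-\psi_t(\beta)-(z-\beta)\cdot\nabla\psi_t(\beta)},\qquad\tilde p_t(z)=\theta_te^{-(z-\beta)\cdot v_t}p_t(z),$$
$$g_\zeta=\varsigma\prod_{t<j}\tilde p_t\prod_{t\ge j}p_t,\qquad f_\zeta(z)=\mathbb E[g_\zeta(z)e^{z\cdot\xi}].$$
Then $\tilde p_t(z)e^{z\cdot\xi_t}=\theta_t\,dP_t^\beta/dP_t$, and (C1) gives $1\le|p_t(z)|e^{\psi_t(b)}\le e^{\tau|b-\beta|^2/2}$. Together with Assumption 2, conditions (10) and (11) now give the two bounds in (14).

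Fix $D\ge\max\{2C+1,\tau+2\}$, with $C$ from (17). Apply Lemma 3 on each $V_j^{\mathbb C}$ with parameter $TD$. Extend $q_\zeta$ to $\mathbb C^n$ as $q_\zeta(\Pi_jz)e^{-TD(z-\Pi_jz)^2}$. The two bounds in (15), with parameter $TD$, then hold on $\mathbb C^n$ for a larger $C_1$, common to all $j$. Fix $\lambda\ge4\max\{D,C_1\}$ and put $s=T\lambda$.

*Step 2: a positive causal kernel.* For each chosen pair $(j,\zeta)$, define measures by
$$\hat U_t=\tilde p_t\,e^{\lambda z^2/2-D(z-\beta)^2}\quad(t<j),\qquad\hat N_t=p_t\,e^{\lambda z^2/2-D(z-\beta)^2/2}\quad(t<T).$$
They are nonnegative multiples of Gaussian laws, with covariances $(\lambda-2D)I$ and $(\lambda-D)I$. The measure $N_t$ is deterministic.

For $b\in V_t$ we have $|b-\beta|\ge d_t$, so (17) gives
$$\hat U_t(b)/\hat N_t(b)\le\exp\big(Cd_t^2+\tfrac14|b-\beta|^2-\tfrac D2|b-\beta|^2\big)\le1.$$
By Lemma 2 on $V_t$, the density $m_t=d(\Pi_tU_t)/d(\Pi_tN_t)$ is at most $2^{n/2}$. Hence
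$$K_t=U_t+(2^{n/2}-m_t\circ\Pi_t)N_t$$
satisfies $U_t\le K_t\le2^{n/2}(U_t+N_t)$. It depends only on $\mathbf w_0,\dots,\mathbf w_t$, and its marginal $\Pi_tK_t=2^{n/2}\Pi_tN_t$ is deterministic. So $K_t$ is causal, and so is
$$K_\zeta=K_0*\dots*K_{j-1}*N_j*\dots*N_{T-1}.$$

Define $U_\zeta$ and $\bar K_\zeta$ in the same way, with $U_t$ and $U_t+N_t$ in place of $K_t$. Then $U_\zeta\le K_\zeta\le C\bar K_\zeta$. Each factor $X_t$ of $\bar K_\zeta$ satisfies
$$\int|\hat X_t(z)|e^{b\cdot\xi_t}P_t(dw_t)\le2e^{-|b-\beta|^2}e^{\lambda|b|^2/2-\lambda|a|^2/4}.$$
Use Assumption 2, integrate backward in time, and sum using (15). The transform of $\sum_{j,\zeta}\omega_\zeta\mathcal O\bar K_\zeta$ then has modulus at most $C\hat\gamma_s(b)e^{-s|a|^2/4}$. By Lemma 2, this measure is at most $C\gamma_s$.

Next apply Lemma 1, with variance $s\ge3T\tau$, to the law of $\xi$ under $\bigotimes_tP_t$. By Assumption 2, the resulting deterministic measure $\rho_0$ has $\mathcal O\rho_0\asymp\gamma_s$. Thus
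$$K=\rho_0+\sum_{j,\zeta}\omega_\zeta K_\zeta$$
is positive and causal, has finite mass, and satisfies $\mathcal OK\asymp\gamma_s$.

*Step 3: dominated signed kernels.* By (15), the function $\hat\gamma_sq_\zeta g_\zeta$ has modulus at most $\omega_\zeta\hat U_\zeta(b)e^{-s|a|^2/4}$. The measure $U_\zeta$ is a multiple of an isotropic Gaussian of variance at most $s$. By Lemma 2, this function is the transform of a complex density $H_\zeta$ with $|H_\zeta|\le2^{n/2}\omega_\zeta K_\zeta$.

Let $H_j$ be the real part of $\sum_\zeta H_\zeta$, summed over the points chosen for $V_j$. It depends only on $\mathbf w_{<j}$, and $|H_j|\le2^{n/2}K$. This domination justifies Fubini's theorem. On $V_j^{\mathbb C}$, the output of $\sum_\zeta H_\zeta$ has transform $\hat\gamma_s\sum_\zeta q_\zeta f_\zeta=\hat\gamma_s$. This proves (18).

*Step 4: exact correction.* Normalize $K$ to mass one and put $\eta=\mathcal OK\asymp\gamma_s$. Every tilt of $\eta$ is at most $C$ times the same tilt of $\gamma_s$, so the tilted covariances of $\eta$ are bounded. Lemma 1, with variance $\Lambda\ge2s$ large, gives $\rho$ such that
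$$e=\gamma_\Lambda-\rho*\eta,\qquad|e|\le\varepsilon\gamma_\Lambda,\qquad\varepsilon\to0\text{ as }\Lambda\to\infty.$$
Since $\log\hat\eta(b)\le s|b|^2/2+C$, formula (4) also gives $\rho\ge c\gamma_{\Lambda-s}$, with $c$ independent of $\Lambda$.

Put $e_j=\gamma_s-\mathcal OH_j$. By (18), $|e_j|\le C\gamma_s$ and $\Pi_je_j=0$. Define
$$K^\star=K*\rho*\gamma_{Ts}+\sum_{j=0}^{T-1}H_j*e*e_0*\dots*e_{j-1}*\gamma_{(T-1-j)s}.\tag{19}$$

- *Positivity.* The first term is at least $cK*\gamma_{\Lambda+(T-1)s}$. The sum has modulus at most $C\varepsilon K*\gamma_{\Lambda+(T-1)s}$. So $K^\star\ge0$ for large $\Lambda$.
- *Causality.* The first term is causal. Summands with $j\le t$ depend only on $\mathbf w_{<t}$. Summands with $j>t$ contain $e_t$, so their $V_t$-marginals vanish.
- *Exactness.* The outputs telescope to $\mathcal OK^\star=\gamma_{\Lambda+Ts}-e*e_0*\dots*e_{T-1}$. The last term has zero $V_{T-1}$-marginal.

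So $K^\star$ is a causal probability kernel whose output has a Gaussian $V_{T-1}$-marginal. Proposition 1 completes the proof. ∎

## V. Trading Preview for Memory

Let $(A_k,B_k,G_k)\equiv(A,B,I)$, with $(A,B)$ controllable and controllability index $\nu$. Let the noise be a tied GMM process with fixed means $\mu_1,\dots,\mu_M$, where $M\ge2$. Let its labels be a Markov chain of order $r\ge1$, with transition probabilities $p(l\mid J_{t-r},\dots,J_{t-1})$.

The chain is *nondegenerate* if, for every word $\sigma$ of length $r-1$, the $M\times M$ matrix $[p(l\mid i,\sigma)]_{i,l}$ is invertible. Almost every chain is nondegenerate, including chains arbitrarily close to independence.

**Theorem 3.** *In this setting, let Assumption 1 hold, let the chain be nondegenerate, and let $T\ge\nu+r$. For almost every $(\mu_1,\dots,\mu_M)$, the system is exactly steerable if and only if*
$$\operatorname{rank}[B,AB,\dots,A^{h+r-1}B]\ge n-1.\tag{20}$$
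*For these means, if (20) fails, then no Gaussian is reachable, even with revealed labels. The same holds for almost every GMM with a given number of components.*

*Proof.* The orthogonal complement of the range in (20) is $V=V_{T-1-r}$. Let $\Pi$ be the projection onto $V$, and note that $k_0\ge T-\nu\ge r$. We use three facts.

*(a) No nonzero $v\in V$ satisfies $v^\top A^s=\lambda v^\top$ with $\lambda\in\mathbb R$ and $1\le s\le r$.* Otherwise $v^\top A^kB=0$ for $k<s$, and hence for all $k$. This contradicts controllability.

*(b) Let $1\le s\le r\le j$ and fix $J_{j-r+s},\dots,J_{j-1}$. The matrix of probabilities of $(J_j,\dots,J_{j+s-1})$ given $(J_{j-r},\dots,J_{j-r+s-1})$ is invertible.* Suppose a function of the first block has zero conditional mean for every value of the second. The label $J_{j-r}$ enters only through the law of $J_j$. By nondegeneracy, the mean is still zero after conditioning on $J_j$ as well. Repeating this $s$ times shows that the function vanishes.

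*(c) The hidden-label transforms are controlled by the $\chi_j(z;\ell)$.* Let $n_\ell$ be the density of $\mathbf w_{<j}$ given $J_{<j}=\ell$. Bayes' rule gives
$$\chi_j(z)=\frac{\sum_\ell a_\ell n_\ell\,\chi_j(z;\ell)}{\sum_\ell a_\ell n_\ell},\tag{21}$$
where $a_\ell\asymp1$ does not depend on $\mathbf w_{<j}$. In particular, $|\chi_j(z)|\le\max_\ell|\chi_j(z;\ell)|$.

For any tilts $b_t$, the density of $\bigotimes_{t<j}P_t^{b_t}$ is $\sum_\ell\pi_\ell n_\ell(w-w^*)$, where $\pi_\ell=\prod_tP_t^{b_t}(J_t=\ell_t)$. The shift $w^*$ is common to all $\ell$ because the process is tied, and $w^*_t=0$ when $b_t=0$. By (21), this density times $|\chi_j(z)|$ is comparable to
$$\Big|\sum_\ell a'_\ell\pi_\ell\chi_j(z;\ell)\,n_\ell(w-w^*)\Big|,\qquad a'_\ell\asymp1.$$
The $n_\ell$ are analytic and linearly independent, hence independent on the unit ball. Therefore
$$\int_{|w-w^*|\le1}|\chi_j(z)|\prod_{t<j}P_t^{b_t}(dw_t)\ge c\max_\ell\pi_\ell|\chi_j(z;\ell)|.\tag{22}$$

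For $z\in V_j^{\mathbb C}$, up to a common Gaussian factor with modulus in $[e^{-C|a|^2},1]$, the transform $\chi_j(z;\ell)$ equals
$$\frac{\mathbb E[e^{z\cdot m}\mid J_{<j}=\ell]}{\mathbb E[e^{b\cdot m}\mid J_{<j}=\ell]},\qquad m=\sum_{t\ge j}A^{T-1-t}\mu_{J_t}.\tag{23}$$

**Case $\dim V=0$.** The block $L$ has at most $r$ labels. By (b), the prediction matrix has full column rank, and Theorem 1 applies.

**Case $\dim V=1$.** Here $k_0=T-1-r$. Condition (C1) holds, and (C2) is trivial for $j<k_0$, so let $j\ge k_0$. Let $v$ span $V$. By (a), for almost all means the numbers $v\cdot A^s\mu_l$, $l\in[M]$, are distinct for each $0\le s\le r$. Fix a large constant $C_*$.

First suppose $|b|\ge C_*(1+d_{k_0}(b))$. Then $b$ is large and nearly parallel to $v$. For every $\ell$, one future label word carries at least $3/4$ of the denominator in (23), so (23) has modulus at least $1/2$. Applying (22) with all $b_t=b$ gives (11) with $\theta_t=1$.

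Next suppose $|b|<C_*(1+d_{k_0}(b))$ and $j=k_0$, so that $|b|<C_*$. The numerators in (23) form the vector $\mathsf P\Delta_{k_0}\cdots\mathsf P\Delta_{T-1}\mathbf 1$. Here $\mathsf P$ is the transition matrix on words of length $r$, which is invertible by (b). Each $\Delta_t$ is diagonal, with entries $e^{z\cdot A^{T-1-t}\mu_l}$ of modulus $\asymp1$. So some numerator has modulus at least $c$. The denominators and all $\pi_\ell$ are $\asymp1$, and (22) again gives (11) with $\theta_t=1$.

Finally suppose $|b|<C_*(1+d_{k_0}(b))$ and $j>k_0$. On $\{|w_{k_0}|\le1\}$ we then have $dP_{k_0}/dP_{k_0}^b\le e^{C(1+d_{k_0}(b)^2)}$. So the weights
$$\theta_{k_0}=e^{-C}\mathbf 1\{|w_{k_0}|\le1\}\,dP_{k_0}/dP_{k_0}^b,\qquad\theta_t=1\quad(t\ne k_0)$$
satisfy (10). They allow us to use (22) with $b_{k_0}=0$ and all other $b_t=b$.

Fix $J_{k_0+1},\dots,J_{j-1}$ at their most likely tilted values. Then $\pi_\ell\ge c$ for every value of $J_0,\dots,J_{k_0}$. By (b) with $s=T-j\le r$, one of these values makes the numerator in (23) at least $c\max e^{b\cdot m}$ in modulus, where the maximum is over future label words. This proves (C2), and Theorem 2 applies.

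**Case $\dim V\ge2$.** Fix $1\le s\le r$, and suppose $\Pi x$ and $\Pi A^sx$ were linearly dependent for every $x$. Comparing $x$, $x'$ and $x+x'$, with $\Pi x$ and $\Pi x'$ independent, would give $\Pi A^s=\lambda\Pi$. This contradicts (a). Hence, for almost all means, $\Pi(\mu_l-\mu_{l'})$ and $\Pi A^s(\mu_i-\mu_{i'})$ are linearly independent whenever $l\ne l'$, $i\ne i'$ and $1\le s\le r$.

The vectors in $V$ that expose a given edge of $\operatorname{conv}\{\Pi\mu_l\}$ form an open subset of a hyperplane. By this independence, we can choose one of them, $b_*\ne0$, such that $b_*\cdot A^s\mu_l$ has a unique maximizer $l_s$ for each $1\le s\le r$. Let $F$ be the set of labels on the edge. The sum
$$\sum_{l\in F}p(l\mid l_r,\dots,l_1)\,e^{z\cdot\mu_l}$$
has at least two distinct frequencies on $V$. By Hadamard's factorization theorem, it has a zero $z_0\in V^{\mathbb C}$.

Take $j=T-1-r$ and $z=z_0+ub_*$, and let $u\to\infty$. Only the words $(l_r,\dots,l_1,l)$ with $l\in F$ survive in (23), and their contributions to the numerator cancel. So $\max_\ell|\chi_j(z;\ell)|\to0$, and the right side of (13) tends to zero, whether or not the labels are revealed.

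For a Gaussian target, the left side of (13) is a positive constant. For a GMM target, it has a positive limit whenever a single component maximizes $b_*^\top\Sigma^fb_*$, which holds for almost every GMM. None of these targets is reachable. ∎

## VI. Example

Consider the planar double integrator of [1], with $h=1$, $T=20$, $G=I_4$ and
$$A=\begin{bmatrix}I_2&0.5I_2\\0&I_2\end{bmatrix},\qquad B=\begin{bmatrix}0.125I_2\\0.5I_2\end{bmatrix}.$$
The noise means are $\mu_l=0.34\,(0.5e_l,\,0.2e_l)$, for three unit vectors $e_l$ spaced $120^\circ$ apart, with weights $(p_1,p_2,p_3)=(0.35,0.40,0.25)$. Component covariances are $\sigma^2\operatorname{blkdiag}(I_2,\frac14I_2)$, with $\sigma=0.05$ for the noise and $\sigma=\sigma_f$ for the target. Only $\xi_{T-1}$ is nonzero, and $R=0.612/\sqrt{17}$.

We add memory while keeping these marginals. At each step, the label is retained with probability $\delta\in(0,1)$ and is otherwise redrawn.

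With revealed labels, $\phi_l=(\mathbf 1\{J_{T-2}=l\}-(1-\delta)p_l)/\delta$ satisfies (6). With hidden labels, the nearest-mean rule in the Mahalanobis metric errs with probability below $2\times10^{-4}$. Inverting its confusion matrix gives (6) with $\kappa\le1.001(3-\delta)/(2\delta)$. By Theorem 1, a GMM target is reached exactly when all its components satisfy
$$\sigma_f^2\ge0.0025+0.0692\,\big(2+\lceil\log_3\kappa\rceil\big).$$
For $\delta=1/2$, this covers $\sigma_f\ge0.46$. It does not cover the narrower targets used in [1].

Conversely, let $z=b+ia\in V_{T-1}^{\mathbb C}$ be a zero of $\sum_lp_le^{z\cdot\mu_l}$. By (21) and (23),
$$|\chi_{T-1}(z)|\le\frac{\delta}{\delta+(1-\delta)/4}\le4\delta.$$
By (13), every reachable Gaussian has $a^\top\Sigma^fa\ge2\log(1/(4\delta))$. So the least reachable $\sigma_f^2$ for a Gaussian target is $\Theta(\log(1/\delta))$ as $\delta\to0$, and the logarithm in (8) has the right order.

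## VII. Conclusion

For noise of bounded dependence, conditions (C1) and (C2) decide whether a controllable linear system with preview can be steered exactly to all sufficiently broad GMMs. For tied GMM noise with a full-rank prediction matrix, the controller is explicit and needs no labels. In the generic time-invariant Markov setting of Section V, preview and memory enter only through their sum.

The results concern exact reachability, so an unreachable target may still be approximated closely. They do not minimize the control cost or identify the smallest reachable covariance. Outside the setting of Theorem 1, the controller is shown to exist but is not given in closed form.
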